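# Convex Reformulations of the Training Problem: A Short Proof of Impossibility

Claude

*Autonomous unpublished manuscript*

Campi and Kumar argue that least squares fitting of a single basis function cannot be recast as a continuous convex program when the set of attainable fits is nonconvex.

We give a short proof based on one fixed point and the expansion of one square. It needs neither their proposition on multiple minimizers nor their assumption that some set of minimizers is disconnected.

One correction is unavoidable. Their proof takes for granted that the solutions of the convex program are stable under perturbations of the data. We make this a hypothesis, and show that without it the statement is false for every compact, continuously parameterized family of basis functions.

## 1. Introduction

A greedy training algorithm builds a function estimate one term at a time, each time fitting a scaled basis function to the current residual. This subproblem has few parameters, but it is usually nonconvex. Could a different cost, new constraints and auxiliary variables make it convex?

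The main result of Campi and Kumar, the second proposition of their Section 18, says that they cannot. Their argument has three stages. A maximal empty ball, whose properties are stated without proof, yields a residual with several best fits. The set of these fits is then *assumed* to be disconnected. Finally, a perturbation of the residual gives a contradiction.

The last stage relies on a stability property that does not follow from their definitions. In fact the proposition is false as printed, so no proof of its literal wording is possible. With that property made explicit, we prove their full conclusion for every nonconvex set of fits.

We take up the following questions:

(i) How can the impossibility be proved directly? (Section 4.)

(ii) What role does disconnectedness play? (Section 5.)

(iii) Which programs are stable? (Section 6.)

(iv) What happens without stability? (Section 7.)

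The proof of the theorem is entirely contained in Section 4.

## 2. Some History: Nearest Points and Convexity

A closed subset of Euclidean space in which every point of the space has a unique nearest point is convex. This is the theorem of Bunt (1934) and Motzkin (1935), and it is the content of the first stage above.

Fixed point proofs of it are classical; see Klee (1961), Vlasov (1961), and the account in Borwein (2007). The usual one shows that a nearest point remains nearest along a whole ray, so that the set is a "sun," and then shows that suns are convex. Set-valued versions, with topological assumptions on the sets of nearest points, are surveyed by Vlasov (1973). Our idea of using a fixed point to align a point with its nearest point comes from this work. Also related is the theorem of Shklyaev (2022) that points of the convex hull can be approximated by convex combinations of nearest points.

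For neural networks, Kainen, Kůrková and Vogt (2000, 2001) ruled out continuous choices of best and near best approximations. Christof (2021) proved nonuniqueness and discontinuity results for finite training sets.

A convex program need not provide a continuous choice. It provides a convex set of *parameters*, whose image among the fits need not be convex or even contractible. We therefore look for the fixed point in parameter space. We also aim it at a prescribed point of the convex hull, which removes the passage through suns.

## 3. The Training Problem and Its Convex Reformulations

Let $x_1,\dots,x_N$ be the sample points, let $\Theta\subset R^p$ be nonempty and compact, and let $h(x,\theta)$ be continuous in $\theta$. For $z=(\alpha,\theta)$ in $Z:=[0,1]\times\Theta$, put

$$\phi(z):=\alpha\,\big(h(x_1,\theta),\dots,h(x_N,\theta)\big),\qquad V:=\phi(Z).$$

We use only that $Z$ is compact and $\phi$ is continuous. Given a residual $e\in R^N$, the training problem is

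$$\min_{v\in V}\|e-v\|^2, \tag{3.1}$$

where the norm is Euclidean. Denote its set of minimizers by $P(e)$.

A *continuous convex program* is a problem

$$\min_{z,w}\ l(z,w,e)\quad\text{subject to}\quad g(z,w,e)\le 0. \tag{3.2}$$

Here $w\in R^m$ is an auxiliary variable. The cost $l$ and the finitely many components of $g$ are continuous, and are convex in $(z,w)$ for each $e$. The program is *equivalent* to (3.1) if, for each $e\in R^N$, it has an optimal solution, and every optimal solution satisfies $z\in Z$ and $\phi(z)\in P(e)$. These are the definitions of Campi and Kumar, with the existence of solutions and the continuity in $\theta$ spelled out.

Let $A(e)$ be the closure of the set of $z$-coordinates of the optimal solutions of (3.2). The solutions of a convex program form a convex set, and $\phi^{-1}(P(e))$ is closed. Hence, for an equivalent program,

$$A(e)\text{ is a nonempty compact convex subset of }Z,\quad\text{and}\quad \phi(A(e))\subseteq P(e). \tag{3.3}$$

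Call the program *stable at $e$* if

$$e_k\to e,\quad z_k\to z,\quad z_k\in A(e_k)\quad\Longrightarrow\quad z\in A(e). \tag{3.4}$$

Call it *stable* if this holds at every $e$. Stability requires neither unique solutions nor a continuous choice of solutions.

In the step following their inequality (18.3), Campi and Kumar rely on the principle that a closed set of parameters containing no optimizer at one residual contains none at nearby residuals. This principle implies (3.4): if $z\notin A(e)$, apply it to a small closed ball around $z$. Thus stability asks no more than the principle on which their proof rests.

## 4. The Impossibility of a Stable Convex Reformulation

We use two textbook facts.

*Tietze's theorem.* A continuous $R^N$-valued function on a closed subset of a Euclidean space extends continuously to the whole space.

*Kakutani's theorem* (Kakutani (1941)). Let $B$ be a closed Euclidean ball. If $T$ assigns a nonempty convex subset of $B$ to each point of $B$ and has a closed graph, then $z\in T(z)$ for some $z\in B$.

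**Theorem.** *If $V$ is not convex, then no stable continuous convex program is equivalent to (3.1).*

**Proof.** Suppose that such a program exists. Extend $\phi$ continuously to a closed ball $B\supseteq Z$. Fix $y$ in the convex hull of $V$, and fix $t>0$. By (3.3) and (3.4), Kakutani's theorem applies to

$$T(z):=A\big(\phi(z)+t\,(y-\phi(z))\big).$$

Let $z$ be a fixed point, and put $v:=\phi(z)$. By (3.3), $v$ is a point of $V$ nearest to $e:=v+t(y-v)$. For $u\in V$, expanding $\|e-v\|^2\le\|(e-v)-(u-v)\|^2$ gives

$$2t\,\langle y-v,\;u-v\rangle\le\|u-v\|^2\le D^2,\qquad D:=\operatorname{diam}V. \tag{4.1}$$

The leftmost expression is affine in $u$, so it is at most $D^2$ on the whole convex hull of $V$. Taking $u=y$, we obtain

$$\operatorname{dist}(y,V)^2\le\|y-v\|^2\le \frac{D^2}{2t}.$$

Since $t$ is arbitrary and $V$ is closed, $y\in V$. Hence $V$ is convex, a contradiction. ∎

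The same proof gives two further conclusions.

(i) *The proposition on multiple minimizers is a special case.* The map $P$ has a closed graph, by continuity of the distance. If every $P(e)$ is a single point, the proof applies with $Z=V$, $\phi$ the identity and $A=P$, and it shows that $V$ is convex.

(ii) *Approximate reformulations are also excluded.* Suppose that a stable program only guarantees solutions with $z\in Z$ and $\|e-\phi(z)\|^2\le\operatorname{dist}(e,V)^2+\eta$, for some constant $\eta$ and all $e\in R^N$. Then the bound $D^2$ on the leftmost expression in (4.1) becomes $D^2+\eta$, and $V$ is again convex.

## 5. The Case of Disconnected Minimizers

Campi and Kumar assume that $P(\bar e)$ is disconnected for some $\bar e$. In that case no outside theorem is needed, and stability at the single point $\bar e$ suffices. The following is a condensed form of their perturbation argument, included to cover this local case as well.

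**Proposition.** *If an equivalent program is stable at $\bar e$, then $P(\bar e)=\phi(A(\bar e))$. In particular, $P(\bar e)$ is connected.*

**Proof.** Let $v\in P(\bar e)$, and put $e_k:=(1-\frac1k)\bar e+\frac1k v$. For $u\in V$,

$$\|e_k-u\|^2-\|e_k-v\|^2=\Big(1-\frac1k\Big)\big(\|\bar e-u\|^2-\|\bar e-v\|^2\big)+\frac1k\|u-v\|^2,$$

so $P(e_k)=\{v\}$. Choose $z_k\in A(e_k)$. Then $\phi(z_k)=v$, and a cluster point $z\in Z$ satisfies $\phi(z)=v$ and, by stability, $z\in A(\bar e)$. The reverse inclusion and the connectedness follow from (3.3). ∎

### Example: A Cone

Nonconvexity does not imply disconnectedness. Let

$$V=\{\alpha(q,1):\ 0\le\alpha\le1,\ q\in R^n,\ \|q\|=1\},\qquad n\ge2.$$

This set is nonconvex, since it omits $(0,1)$. For $e=(f,s)\in R^n\times R$,

$$\|e-\alpha(q,1)\|^2=\|e\|^2-2\alpha\big(\langle f,q\rangle+s\big)+2\alpha^2. \tag{5.1}$$

Thus $P(e)$ is a point when $f\ne0$, and a point or a sphere when $f=0$. It is always connected. The theorem applies to this set, while the perturbation argument gives no contradiction.

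The cone also explains why the general case calls for a fixed point theorem. Suppose that $r$ were a continuous retraction of the closed unit ball $\Theta\subset R^n$ onto its boundary. Parameterize $V$ by $\phi(\alpha,\theta)=\alpha(r(\theta),1)$. By (5.1), the convex program

$$\min_{0\le\alpha\le1,\ \|\theta\|\le1}\ \Big(\alpha-\frac{\|f\|+s}{2}\Big)^2-\langle f,\theta\rangle$$

would be equivalent to (3.1). It is stable, having a continuous cost and a fixed compact feasible set. Our theorem therefore implies that no such $r$ exists, which is a form of Brouwer's theorem.

## 6. Programs That Are Stable

If the program returns *all* optimal parameters, then $A(e)=\phi^{-1}(P(e))$, and stability is automatic. Otherwise one can use the following standard criterion of parametric optimization; compare Hogan (1973).

**Proposition.** *An equivalent program is stable if both of the following hold:*

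*(a) The optimal values of $w$ remain bounded when $e$ remains bounded.*

*(b) For each $e$, some feasible point strictly satisfies all those constraints that depend on $e$.*

**Proof.** By (a), the sets of optimal solutions are compact, so the closure in the definition of $A$ adds nothing. Given sequences as in (3.4), choose $w_k$ so that $(z_k,w_k)$ is optimal at $e_k$, and pass to a subsequence with $w_k\to w$. By continuity, $(z,w)$ is feasible at $e$.

Let $\xi$ be any feasible point at $e$, and let $\xi_0$ be the point given by (b). For fixed $0<\lambda<1$, the point $\xi_\lambda:=(1-\lambda)\xi+\lambda\xi_0$ is feasible at $e_k$ for all large $k$. Hence $l(z_k,w_k,e_k)\le l(\xi_\lambda,e_k)$. Letting $k\to\infty$ and then $\lambda\to0$ shows that $(z,w)$ is optimal at $e$. ∎

## 7. Why Stability Cannot Be Omitted

### Example: One Saturation Unit and Two Samples

Let $\operatorname{sat}(\zeta):=\min\{1,\max\{0,\zeta\}\}$. Take $h(x,\theta)=\operatorname{sat}(\theta x)$, $\Theta=[-1,1]$, $x_1=1$ and $x_2=-1$. Then

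$$V=([0,1]\times\{0\})\cup(\{0\}\times[0,1]).$$

The residual $(1,1)$ has exactly two nearest points, so even the disconnectedness assumption holds. For $e=(a,b)$, consider the convex quadratic program

$$\min\ (\alpha-\max\{a,b\})^2+\theta$$

subject to

$$0\le\alpha\le1,\qquad -1\le\theta\le1,\qquad (a-b)(1-\theta)\le0 .$$

Its unique solution has $\alpha=\operatorname{sat}(\max\{a,b\})$, with $\theta=1$ if $a>b$ and $\theta=-1$ otherwise. This is a best fit, because the errors on the two segments of $V$ are $\|e\|^2-2\alpha a+\alpha^2$ and $\|e\|^2-2\alpha b+\alpha^2$.

The program is therefore equivalent to (3.1), contrary to the printed proposition. The parameter $(1,1)$ is strictly suboptimal for the program at $e=(1,1)$, yet optimal at $e=(1,1-\epsilon)$ for every $\epsilon>0$. This is the step at which the original proof fails.

Here (a) holds and (b) does not. For the reverse situation, delete the last constraint and use the cost

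$$(\alpha-\max\{a,b\})^2+2\,\big|1+\theta-w\max\{a-b,0\}\big|-\theta,\qquad w\in R.$$

The optimal $(\alpha,\theta)$ is unchanged.

No restriction on the shape of $V$ can take the place of stability. The next construction combines two standard devices: passing to a convex hull, and selecting a least preimage in the Cantor set.

**Proposition.** *For every nonempty compact $Z$ and continuous $\phi$, some continuous convex program is equivalent to (3.1) and has a unique solution for each $e$.*

**Proof.** Every nonempty compact metric space is a continuous image of the Cantor set $C\subset[0,1]$ (Kechris (1995), Theorem 4.18). Let $\gamma:C\to Z$ be continuous and onto, and put

$$\Delta(s,e):=\|e-\phi(\gamma(s))\|^2-\operatorname{dist}(e,V)^2\ge0,$$

$$K(e):=\operatorname{conv}\{(\gamma(s),s,\Delta(s,e)):s\in C\}.$$

The set $K(e)$ is compact and convex. With $w\in R$, take

$$l(z,w,e):=w,\qquad g(z,w,e):=\operatorname{dist}\big((z,w,0),K(e)\big).$$

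The function $g$ is convex and 1-Lipschitz in $(z,w)$. Replacing $e$ by $e'$ changes it by at most $\max_{s\in C}|\Delta(s,e)-\Delta(s,e')|$, so it is jointly continuous.

Since $\Delta\ge0$, the feasible points are exactly the convex combinations of the points $(\gamma(s),s)$ with $\Delta(s,e)=0$. These $s$ form a nonempty compact set, with least element $s^*$. The unique optimal solution is thus $(\gamma(s^*),s^*)$, and $\phi(\gamma(s^*))\in P(e)$. ∎

This program has no computational value, since its constraint already involves the optimal training error.

## 8. Concluding Remarks

A stable convex reformulation of the training problem forces the set of attainable fits to be convex. The proof is the single inequality (4.1), applied at a fixed point in parameter space, and it requires no information about the number or the shape of the minimizers. Without stability, a convex reformulation always exists.

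The obstruction concerns a single program whose solutions contain the parameters themselves. It says nothing about computational complexity, and it leaves room for methods that solve several convex programs and keep the best answer, such as the finite algorithm of Campi and Kumar.

## References

Borwein, J. M. (2007): "Proximality and Chebyshev sets." *Optimization Letters*, **1**, pp. 21–32.

Bunt, L. N. H. (1934): *Bijdrage tot de theorie der convexe puntverzamelingen*. Thesis, University of Groningen.

Campi, M. and P. R. Kumar: "Learning functional relationships in high dimensions: An assessment of perceptrons, neural networks, and other methodologies."

Christof, C. (2021): "On the stability properties and the optimization landscape of training problems with squared loss for neural networks and general nonlinear conic approximation schemes." *Journal of Machine Learning Research*, **22**. arXiv:2011.03293.

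Hogan, W. W. (1973): "Point-to-set maps in mathematical programming." *SIAM Review*, **15:3**, pp. 591–603.

Kainen, P. C., V. Kůrková, and A. Vogt (2000): "Geometry and topology of continuous best and near best approximations." *Journal of Approximation Theory*, **105**, pp. 252–262.

Kainen, P. C., V. Kůrková, and A. Vogt (2001): "Continuity of approximation by neural networks in $L_p$ spaces." *Annals of Operations Research*, **101**, pp. 143–147.

Kakutani, S. (1941): "A generalization of Brouwer's fixed point theorem." *Duke Mathematical Journal*, **8**, pp. 457–459.

Kechris, A. S. (1995): *Classical Descriptive Set Theory*. Springer-Verlag, New York.

Klee, V. (1961): "Convexity of Chebyshev sets." *Mathematische Annalen*, **142**, pp. 292–304.

Motzkin, T. (1935): "Sur quelques propriétés caractéristiques des ensembles convexes." *Rendiconti della Reale Accademia Nazionale dei Lincei*, **21**, pp. 562–567.

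Shklyaev, K. S. (2022): "The convex hull and the Carathéodory number of a set in terms of the metric projection operator." *Sbornik: Mathematics*, **213:10**, pp. 1470–1486.

Vlasov, L. P. (1961): "Chebyshev sets in Banach spaces." *Doklady Akademii Nauk SSSR*, **141**, pp. 19–20.

Vlasov, L. P. (1973): "Approximative properties of sets in normed linear spaces." *Russian Mathematical Surveys*, **28:6**, pp. 1–66.
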